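\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[The]{Remark}
\newtheorem{Exa}[The]{Example}
\numberwithin{equation}{section}

\title{Importance sampling is worst-case optimal among robust Monte Carlo methods, up to a sharp power}
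\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A target distribution is known to lie within total variation distance $\eps$ of a convex class, and the cost of sampling it is the number of evaluations of its density. Suppose that some randomized adaptive algorithm reaches accuracy $\delta>\eps$ with $N$ evaluations. We prove that importance sampling from one proposal, fixed in advance, then reaches any accuracy $\delta'>\delta$ with $O((N+1)^k)$ samples, where $k=1+\lceil \ln\delta/\ln(1-\eps/\delta)\rceil$. The constant depends neither on the class nor on the state space, and the exponent is optimal for every pair $(\eps,\delta)$. We also prove that a sampler which amplifies misspecification by at most a factor $\rho$ needs about $\e^{H/\rho}$ evaluations or more, where $H$ is the smoothed min-max relative entropy of the class. The factor $1/\rho$ is optimal. For the entropy constrained classes of C\'erou, H\'eas and Rousset, the entropy minimizing proposal is shown to be optimal among all algorithms, with no loss in the exponent. A reduction to static estimators is also obtained for a single average, such as a normalizing constant.
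\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Importance sampling} approximates a target distribution $\eta$ by weighting independent draws from a proposal $\mu$. It is a \emph{static} method: $\mu$ is fixed before the density of $\eta$ is first evaluated. Most Monte Carlo methods in use are \emph{adaptive}. Markov chains, Sequential Monte Carlo \cite{DDJ} and the cross-entropy method \cite{RK} all choose the next evaluation point from the values seen so far.\medskip

C\'erou, H\'eas and Rousset \cite{CHR} consider a user for whom evaluations are expensive, and who knows beforehand that $\eta$ lies in a convex class $\calA$. They look for the best proposal in the worst case. Motivated by \cite{CD}, they adopt the relative entropy $\Ent(\eta\mid\mu)$ as a definition of the logarithmic cost. For classes given by a constraint on a statistic and a bound on the entropy, they identify the optimum as the entropy minimizing distribution.\medskip

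This leaves two questions. First, is the best proposal a good \emph{method}: how much could an arbitrary adaptive algorithm gain from the same prior information? Second, does the min-max entropy govern the true cost when the concentration assumptions of \cite{CD} fail? We answer both questions for arbitrary convex classes.\medskip

The cost will be the number of density evaluations, and the error will be the total variation distance between the target and the law of the output. Lower bounds for this task also apply to particle approximations. Indeed, if a random probability $\hat\eta$ satisfies $\E|\hat\eta(\ph)-\eta(\ph)|\le\delta$ for all $0\le\ph\le1$, then one draw from $\hat\eta$ has error at most $\delta$.

One assumption is unavoidable. When the prior information is trusted exactly, an algorithm can be guided by regions of negligible probability, and the gain can be exponential (Example~\ref{ex:exact}). We therefore ask for \emph{robustness}: the algorithm must work on the set $\calA^\eps$ of targets within total variation distance $\eps$ of $\calA$. This is natural when $\calA$ comes from an approximate model or from estimated moments, or when the density is computed numerically.\medskip

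Let $N_\delta$ be the least cost of any algorithm with worst-case error at most $\delta$. Let $N^{\IS}_\delta\ge N_\delta$ be the least cost of static importance sampling. Our first main result (Theorem~\ref{th:main1}) states that, for every convex class and every small $\gamma>0$,
\begin{equation}\label{eq:intro1}
 N^{\IS}_{\delta+\gamma}(\calA^\eps)\le C(\eps,\delta,\gamma)\,\bigl(N_\delta(\calA^\eps)+1\bigr)^{k},
 \qquad k=1+\Bigl\lceil\frac{\ln\delta}{\ln(1-\eps/\delta)}\Bigr\rceil ,
\end{equation}
and that no smaller exponent is valid, whatever $0<\eps<\delta<1$. For $\eps=1/8$ and $\delta=1/4$, for instance, the largest possible gain from adaptivity is exactly a cube root. In particular, if a sequence of convex classes can be sampled robustly with a number of evaluations polynomial in the dimension, then static importance sampling also achieves this, with an arbitrarily small fixed loss of accuracy.\medskip

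The second main result (Theorem~\ref{th:main2}) gives the min-max entropy an operational meaning, with no tail condition. Suppose that the error of a sampler is at most $\delta+\rho\,\dist(\eta,\calA)$ for every target $\eta$. Then its cost $N$ satisfies
\begin{equation}\label{eq:intro2}
 N+1\ge \e^{-11}\,\frac{\e^{H/\rho}}{(1+H)^3},\qquad
 H=\inf_\mu\ \sup_{\eta\in\calA}\ \inf_{\TV(\eta',\eta)\le\delta}\Ent(\eta'\mid\mu).
\end{equation}
The factor $1/\rho$ in the exponent is optimal. A method which beats the cost $\e^{H}$ must thus amplify modelling errors by a factor of roughly $H/\ln N$.\medskip

For the classes of \cite{CHR}, no robustness assumption is needed and there is no loss in the exponent. The entropy minimizing proposal is optimal among all algorithms (Theorem~\ref{th:gibbs}), and the true logarithmic cost is asymptotically $1/\delta$ times the entropy cost computed in \cite{CHR}. Finally, a polynomial reduction to static methods also holds when only one average is wanted (Theorem~\ref{th:average}).\medskip

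The proofs of \eqref{eq:intro1} and \eqref{eq:intro2} extract a proposal from the algorithm itself. Truncate the targets at a multiple of a tentative proposal, and mix many independent targets. By convexity the mixture is admissible, and its truncated part is nearly deterministic. Run the algorithm on this deterministic part, and add the law of the visited points to the proposal. If this covered little new mass, that mass could be removed by a small perturbation, and the algorithm would never find the rest. Hence each such step covers a fixed fraction of the remaining mass. The argument is existential: we do not claim that the proposal can be computed or simulated in polynomial time.\medskip

For a \emph{given} proposal, the required sample size is well understood, through the work of Chatterjee and Diaconis \cite{CD}, Agapiou \textit{et al.}~\cite{APSS}, Block and Polyanskiy \cite{BP}, and Block and Shetty \cite{BS}. Their lower bounds concern independent draws from that proposal. Lower bounds against adaptive algorithms are known for particular classes: densities with bounded ratio \cite{MN}, smooth log-densities \cite{HB,HZ}, and log-concave densities \cite{CDLLN}. For general classes, Liu \cite{Liu} uses channel coding to bound the number of \emph{bits} received by a sampler. That bound needs neither convexity nor robustness, but it is of the order of the capacity of the class, whereas \eqref{eq:intro2} is exponential in it.

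The gain from adaptivity on convex classes is a classical topic for linear problems with exact data, from Bakhvalov \cite{Bak} to the recent results \cite{Hei,KNW,KNU} on randomized algorithms. The idea that robustness limits adaptivity appears in property testing: Dall'Agnol, Gur and Lachish \cite{DGL} simulate robust local algorithms by uniform samples, whose number is a power of the size of the domain. Our averaging step is the soft covering argument of information theory \cite{Wyn,HV}. To our knowledge, no bound of the form \eqref{eq:intro1} or \eqref{eq:intro2} was known for general convex classes, with any exponent.\medskip

Section~\ref{sec:prelim} defines samplers and collects elementary facts. Section~\ref{sec:main} contains the two main theorems, the example showing that they are sharp, and two counter-examples. Section~\ref{sec:appli} applies these ideas to entropy minimizing proposals, and Section~\ref{sec:average} treats a single average. The appendices cover weaker notions of robustness and algorithms that use derivatives.

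\section*{Notation}
$(E,\pi)$ is a standard Borel probability space, and $\pi(f)=\int f\,\d\pi$. Unless stated otherwise, a \emph{function} is a Borel map $E\to[0,\infty)$, defined at every point. A \emph{density} is a function with $\pi(f)=1$. Inside $\TV$ and $\Ent$, a density $f$ stands for the distribution $f\pi$. We use $\TV(\eta,\eta')=\sup_B|\eta(B)-\eta'(B)|$, so that $\TV(f,f')=\pi((f-f')_+)$. A \emph{class} $\calA$ is a non-empty set of densities. We write $\dist(F,\calA)=\inf_{f\in\calA}\TV(F,f)$, and $\calA^\eps$ is the set of densities $F$ with $\dist(F,\calA)\le\eps$. A \emph{prior} is a finitely supported probability on a set of functions. The relative entropy between Bernoulli laws with parameters $a$ and $p$ is $\kl(a\mid p)$.

\section{Samplers and envelopes}\label{sec:prelim}

\subsection{Adaptive samplers}

A \emph{sampler with $N$ evaluations} consists of a random seed $U$ and measurable maps $\Phi_1,\dots,\Phi_{N+1}$. Given a function $F$, it produces the points
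\[
 X_j=\Phi_j\bigl(U,F(X_1),\dots,F(X_{j-1})\bigr)\in E,\qquad j=1,\dots,N+1,
\]
and returns $X_{N+1}$. The maps may depend on $\pi$ and on the class in any way. We denote by $Q_F$ the law of the output. If $F$ is a density, we set $\err(F)=\TV(Q_F,F\pi)$. The least $N$ for which some sampler has $\err\le\delta$ on a class $\calA$ is denoted $N_\delta(\calA)$. The sampler receives the \emph{normalized} density, which only makes lower bounds stronger.

A sampler can be run on any function $g$, normalized or not. Its \emph{occupation measure} on that input is
\[
 \nu_g(B)=\sum_{j=1}^{N+1}\P(X_j\in B),\qquad \nu_g(E)=N+1 .
\]
Suppose that $F=g$ outside a Borel set $B$, and run the sampler on both inputs with the same seed. If the run on $g$ avoids $B$, the two runs coincide. Therefore
\begin{equation}\label{eq:coupling}
 F=g\ \text{ outside } B\quad\Longrightarrow\quad Q_F(B)\le\nu_g(B).
\end{equation}

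\subsection{Static importance sampling}

\emph{Static importance sampling} with proposal $\mu=u\pi$ and sample size $n$ draws $X_1,\dots,X_n$ independently from $\mu$. It returns $X_i$ with probability proportional to $F(X_i)/u(X_i)$, and returns $X_1$ if all weights vanish. It does not use the normalization of $F$. The least $n$ for which some proposal gives $\err\le\delta$ on $\calA$ is denoted $N^{\IS}_\delta(\calA)$. The following bounds are variants of those in \cite{CD,BP,BS}.

\begin{Lem}\label{lem:is}
Let $F,u$ be densities, $M\ge1$, and $s=\pi((F-Mu)_+)$.
\begin{enumerate}
\item[(i)] Static importance sampling satisfies $\err(F)\le s+M/n$.
\item[(ii)] For $0\le\ph\le1$, the estimator $\frac1n\sum_i\ph(X_i)F(X_i)/u(X_i)$ of $\pi(\ph F)$ has mean absolute error at most $2s+\sqrt{M/n}$.
\item[(iii)] If $M>1$, then $s\le(\Ent(F\mid u)+\ln2)/\ln M$.
\end{enumerate}
\end{Lem}

\begin{proof}
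Let $w=F/u$, so that $\mu(w)\le1$. By symmetry and Jensen's inequality, with $0/0=0$,
\[
 Q_F(B)\ge n\,\E\frac{\one_B(X_1)\,w(X_1)}{\sum_i w(X_i)}
 \ge\int_B\frac{nw}{w+n}\,\d\mu\ge\frac{n}{n+M}\int_B (F\wedge Mu)\,\d\pi .
\]
This gives (i). For (ii), replace $w$ by $w\wedge M$. This changes the estimator by at most $s$ in $L^1$, and the new estimator has bias at most $s$ and variance at most $M/n$. For (iii), let $a$ and $p$ be the masses of $\{F>Mu\}$ under $F\pi$ and $\mu$. Then $s\le a$ and $p\le1/M$. By data processing, $\Ent(F\mid u)\ge\kl(a\mid p)\ge a\ln M-\ln2$.
\end{proof}

\subsection{Min-max formulation}

In view of Lemma~\ref{lem:is}, we think of $m=Mu$ as an \emph{envelope} for the class. The worst-case mass left uncovered by the best envelope is
\begin{equation}\label{eq:S}
 S(M)=\inf_{m\ge0,\ \pi(m)\le M}\ \sup_{f\in\calA}\ \pi\bigl((f-m)_+\bigr)\in[0,1].
\end{equation}
It is non-increasing in $M$. The same quantity occurs in one-shot channel simulation \cite{CRBT}.

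We use the minimax theorem in the following form \cite{Fan}. Let $\calK$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If $G:\calK\times\mathcal Y\to\R$ is affine in each variable and continuous in the first, then $\min_{\calK}\sup_{\mathcal Y}G=\sup_{\mathcal Y}\min_{\calK}G$.

For $\psi\in L^\infty(E\times(0,\infty),\pi\otimes\d y)$ and an integrable function $f$, write
\begin{equation}\label{eq:bracket}
 \langle\psi,f\rangle=\int_E\int_0^{f(x)}\psi(x,y)\,\d y\,\pi(\d x).
\end{equation}
This expression is linear and weak-$*$ continuous in $\psi$.

\begin{Lem}\label{lem:minimax}
The infimum in \eqref{eq:S} is attained by some $m$ with $\pi(m)=M$. For every $\sigma<S(M)$ there is a prior $P$ on $\calA$ such that $\E_P\,\pi((f-m)_+)\ge\sigma$ for all functions $m$ with $\pi(m)\le M$.
\end{Lem}

\begin{proof}
The set $\calK=\{\psi:0\le\psi\le1,\ \iint\psi\le M\}$ is convex and weak-$*$ compact. An envelope $m$ gives $\psi=\one_{\{y<m(x)\}}\in\calK$, with $\langle\psi,f\rangle=\pi(f\wedge m)$. Conversely, $\psi\in\calK$ gives the envelope $m=\int\psi\,\d y$, with $\langle\psi,f\rangle\le\pi(f\wedge m)$ for all $f$. Now $\pi((f-m)_+)=1-\pi(f\wedge m)$, so both claims follow from the minimax theorem for $G(\psi,P)=1-\E_P\langle\psi,f\rangle$. Adding a constant to $m$ makes its mass exactly $M$.
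\end{proof}

The next lemma describes the two parts of a random mixture. The low part concentrates, and the top part is carried by a set which a given measure rarely visits.

\begin{Lem}\label{lem:split}
Let $m$ be a function with $\pi(m)\le M$, let $\nu$ be a finite measure on $E$, and let $K>0$. There are a function $m'\ge m$ with $\pi(m')\le M+K\nu(E)$ and a $\pi$-null Borel set $Z$ with the following property. Let $f_1,\dots,f_L$ be independent draws from any prior on functions of mass at most $1$, and set
\begin{equation}\label{eq:parts}
 \bar f=\frac1L\sum_{i=1}^Lf_i,\qquad
 \ell=\frac1L\sum_{i=1}^Lf_i\wedge m,\qquad
 \zeta=\frac1L\sum_{i=1}^L(f_i-m')_+\one_{Z^c}.
\end{equation}
Then $\ell+\zeta\le\bar f$ and $\nu(\zeta>0)\le L/K$ for every realization, and
\begin{equation}\label{eq:fluct}
 \E\,\pi(|\ell-\E\ell|)\le\sqrt{M/L},\qquad
 \E\,|\pi(\zeta)-\E\pi(\zeta)|\le\frac1{2\sqrt L}.
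\end{equation}
\end{Lem}

\begin{proof}
Write $\nu=v\pi+\nu_s$, where $\nu_s$ is carried by a $\pi$-null set $Z$, and put $m'=m+Kv$. On $\{f_i>m'\}$ we have $v\le f_i/K$, so $\nu(\{f_i>m'\}\setminus Z)\le1/K$. A union bound gives $\nu(\zeta>0)\le L/K$. The inequality $\ell+\zeta\le\bar f$ follows from $m'\ge m$.

The variance of $\ell(x)$ is at most $m(x)\,\E f_1(x)/L$. Integrating its square root and using the Cauchy--Schwarz inequality gives the first bound in \eqref{eq:fluct}. The second holds because $\pi(\zeta)$ is an average of $L$ independent $[0,1]$-valued variables.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The general comparison theorem}

For $0<\eps<\delta<1$, define
\begin{equation}\label{eq:k}
 k=k(\eps,\delta)=\min\bigl\{j\ge1:\ (1-\eps/\delta)^j\le\delta-\eps\bigr\}.
\end{equation}
Since $\delta-\eps=\delta(1-\eps/\delta)$, this is the exponent in \eqref{eq:intro1}, and $k\ge2$.

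\begin{The}\label{th:main1}
Let $0<\eps<\delta<1$ and $k=k(\eps,\delta)$.
\begin{enumerate}
\item[(i)] For every convex class $\calA$ and every $0<\gamma\le\min(\eps,1-\delta)$,
\[
 N^{\IS}_{\delta+\gamma}(\calA^\eps)\le\frac3\gamma\Bigl(\frac{6k}{\delta\gamma}\Bigr)^{3k}\bigl(N_\delta(\calA^\eps)+1\bigr)^k .
\]
\item[(ii)] There are $\gamma,C>0$, depending only on $(\eps,\delta)$, such that for every integer $b\ge2$ some convex class on a finite space satisfies
\[
 N_\delta(\calA^\eps)\le Cb\qquad\text{and}\qquad N^{\IS}_{\delta+\gamma}(\calA^\eps)\ge\gamma\,b^k .
\]
\end{enumerate}
\end{The}

Part (ii) is proved in Section~\ref{sec:tree}. Part (i) rests on the following proposition. It says that if multiplying the mass of the envelope by about $N$ covers little new mass, then every sampler with $N$ evaluations fails on some target close to the class.

\begin{Pro}\label{pro:hide}
Let $\calA$ be convex and fix a sampler with $N$ evaluations. Let $M\ge1$, $0<\gamma\le1$ and $M'=3(N+1)M/\gamma^3$, and assume $S(M')>0$. For every $\lambda\in[0,1]$ and every $a\in[\lambda S(M),1]$ there is a density $F$ such that
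\begin{equation}\label{eq:hide}
 \dist(F,\calA)<a-\lambda S(M')+\gamma\qquad\text{and}\qquad\err(F)>a-\gamma .
\end{equation}
\end{Pro}

\begin{proof}
\underline{Step 1.} We build a deterministic input. Let $m$ be an optimal envelope of mass $M$. Choose $\sigma>0$ with $S(M')-\gamma/4<\sigma<S(M')$. Let $P$ be the prior given by Lemma~\ref{lem:minimax} for $\sigma$ and the mass $M'$. The function
\[
 g_0=(1-\lambda)\,\E_Pf+\lambda\,\E_P(f\wedge m)
\]
has mass at least $1-\lambda S(M)\ge1-a$. Let $g=c\,g_0$, where $c\in[0,1]$ is such that $\pi(g)=1-a$.\medskip

\underline{Step 2.} We choose a mixture. Put $L=\lceil M/\gamma^2\rceil$ and $K=2M/\gamma^3$, so that $L/K<\gamma$. Apply Lemma~\ref{lem:split} with $\nu=\nu_g$ and the prior $P$. Then $\pi(m')\le M+(N+1)K\le M'$, so the choice of $P$ gives $\E\pi(\zeta)\ge\sigma$.

The positive part of a centered variable has half its mean absolute value. Hence by \eqref{eq:fluct} we can fix a realization of $f_1,\dots,f_L$ for which
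\begin{equation}\label{eq:real}
 \pi\bigl((\E\ell-\ell)_+\bigr)+\bigl(\sigma-\pi(\zeta)\bigr)_+\le\frac\gamma2+\frac\gamma4 .
\end{equation}
If $\pi(\zeta)>0$, let $p=\zeta/\pi(\zeta)$. Otherwise, define $p$ by the same formula from another realization with $\pi(\zeta)>0$, which exists because $\sigma>0$. In both cases $p$ is a density, $\zeta\ge\pi(\zeta)\,p$, and the set $B=\{p>0\}$ satisfies $\nu_g(B)\le L/K$.\medskip

\underline{Step 3.} We claim that the density $F=g+a\,p$ satisfies \eqref{eq:hide}. It equals $g$ outside $B$ and gives mass at least $a$ to $B$. By \eqref{eq:coupling},
\[
 \err(F)\ge a-L/K>a-\gamma .
\]
By convexity, $f^\circ=(1-\lambda)\E_Pf+\lambda\bar f$ belongs to $\calA$. From $g\le g_0$ and $\bar f\ge\ell+\pi(\zeta)p$ we get
\[
 F-f^\circ\le\lambda(\E\ell-\ell)+(a-\lambda\sigma)\,p+\lambda\bigl(\sigma-\pi(\zeta)\bigr)\,p .
\]
Here $a-\lambda\sigma\ge0$, since $\sigma<S(M')\le S(M)$. Integrating positive parts and using \eqref{eq:real},
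\[
 \TV(F,f^\circ)\le a-\lambda\sigma+\frac{3\gamma}4<a-\lambda S(M')+\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main1}(i)]
Assume that $N=N_\delta(\calA^\eps)$ is finite, and fix a sampler attaining it. Set
\[
 \gamma_0=\frac{\delta\gamma}{4k},\qquad M_j=\Bigl(\frac{3(N+1)}{\gamma_0^3}\Bigr)^j,\qquad s_j=S(M_j),\qquad r=\delta-\eps+2\gamma_0\le\delta ,
\]
where $S$ is the function \eqref{eq:S} of the class $\calA$.\medskip

\underline{Step 1.} We claim that $s_{j+1}\le r\max(1,s_j/\delta)$. We may assume $s_{j+1}>0$. Apply Proposition~\ref{pro:hide} with $M_j$, $\gamma_0$, $a=\delta+\gamma_0\le1$ and $\lambda=\min(1,a/s_j)$. The resulting density has $\err(F)>\delta$, so it lies outside $\calA^\eps$. Thus $\eps<a-\lambda s_{j+1}+\gamma_0$, that is, $\lambda s_{j+1}<r$. The claim follows because $1/\lambda\le\max(1,s_j/\delta)$.\medskip

\underline{Step 2.} Since $s_0\le1$ and $r\le\delta$, induction gives $s_j\le\max(r,(r/\delta)^j)$. The map $x\mapsto x^k$ is $k$-Lipschitz on $[0,1]$, so by \eqref{eq:k}
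\[
 (r/\delta)^k\le(1-\eps/\delta)^k+2k\gamma_0/\delta\le\delta-\eps+\gamma/2 .
\]
Hence $s_k\le\delta-\eps+\gamma/2$.

Let $m$ be an optimal envelope of mass $M_k$. Every $F\in\calA^\eps$ satisfies $\pi((F-m)_+)\le\delta+\gamma/2$. By Lemma~\ref{lem:is}(i), the proposal $m/M_k$ has error at most $\delta+\gamma$ with $n=\lceil2M_k/\gamma\rceil\le3M_k/\gamma$ samples. The stated constant follows from $3\cdot4^3\le6^3$.
\end{proof}

\subsection{Entropy, cost and stability}

Let $\delta\in[0,1)$ and $\rho\ge1$. A sampler is \emph{$(\delta,\rho)$-stable} on $\calA$ if
\begin{equation}\label{eq:stable}
 \err(F)\le\delta+\rho\,\dist(F,\calA)\qquad\text{for every density }F .
\end{equation}
For example, a sampler with error at most $\delta$ on $\calA$ is $(\delta,\rho)$-stable if $F\mapsto Q_F$ is $(\rho-1)$-Lipschitz in total variation. By Lemma~\ref{lem:is}(i), static importance sampling from an optimal envelope satisfies \eqref{eq:stable} with $\delta=S(M)+M/n$ and $\rho=1$.

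The \emph{smoothed min-max entropy} of the class is
\[
 H_\delta(\calA)=\inf_u\ \sup_{f\in\calA}\ \inf_{f':\,\TV(f',f)\le\delta}\Ent(f'\mid u),
\]
where $u$ and $f'$ range over densities. For $\delta=0$, this is the optimal worst-case log-cost of \cite{CHR}, before subtraction of their reference level $h$.

\begin{The}\label{th:main2}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that a convex class $\calA$ admits a $(\delta,\rho)$-stable sampler with $N$ evaluations. Then for every $\theta\in(0,1]$,
\begin{equation}\label{eq:entropy}
 H_\delta(\calA)\le(1+\theta)\,\rho\,\bigl[\ln(N+1)+3\ln(\rho/\theta)+10\bigr].
\end{equation}
In particular, $H=H_\delta(\calA)$ is finite and \eqref{eq:intro2} holds.
\item[(ii)] For every $\rho>1$ and $\xi\in(0,1)$ there are $\delta\in(0,\xi)$ and convex classes which admit $(\delta,\rho)$-stable samplers with $N\to\infty$ evaluations and satisfy $H_\delta\ge(\rho-\xi)\ln N$.
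\end{enumerate}
\end{The}

\begin{Rem}
There is a converse for every class. By Lemma~\ref{lem:is}(i) and (iii), static importance sampling with $\lceil\gamma^{-1}\e^{(H_\delta+1)/\gamma}\rceil$ samples from a nearly optimal $u$ is $(\delta+2\gamma,1)$-stable. For fixed $\rho$, the logarithmic cost of stable sampling is therefore of the order of the smoothed min-max entropy, up to a small change in $\delta$, on all convex classes.
\end{Rem}

\begin{proof}[Proof of Theorem~\ref{th:main2}(i)]
\underline{Step 1.} We claim that for all $M\ge1$ and $0<\gamma\le1$,
\begin{equation}\label{eq:contract}
 S(M')-\delta\le\Bigl(1-\frac1\rho\Bigr)\bigl(S(M)-\delta\bigr)+2\gamma,\qquad M'=\frac{3(N+1)M}{\gamma^3}.
\end{equation}
This is clear if $S(M')=0$. Otherwise, Proposition~\ref{pro:hide} with $\lambda=1$ and $a=S(M)$, together with \eqref{eq:stable}, gives
\[
 S(M)-\gamma\le\delta+\rho\bigl(S(M)-S(M')+\gamma\bigr).
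\]
Dividing by $\rho$ and rearranging gives \eqref{eq:contract}.\medskip

\underline{Step 2.} We build one proposal for all scales. Let $\rho'=(1+\theta)\rho$ and $q=1-1/\rho'$, and define
\[
 \gamma_j=\frac{\theta q^j}{2\rho'},\qquad M_0=1,\qquad M_{j+1}=\frac{3(N+1)M_j}{\gamma_j^3}.
\]
Since $1-1/\rho+\theta/\rho'=q$, induction with \eqref{eq:contract} gives $S(M_j)\le\delta+q^j$. Let $m_j$ be an optimal envelope of mass $M_j$. Put $u=\sum_{j\ge1}2^{-j}m_j/M_j$ and $R_j=2^jM_j$.

Fix $f\in\calA$ and write $s(r)=\pi((f-ru)_+)$. Then $s(R_j)\le\delta+q^j$ for all $j\ge0$, the case $j=0$ being trivial. Also $R_{j+1}/R_j=48(N+1)(\rho'/\theta)^3q^{-3j}$. We have $\sum_jq^j=\rho'$, and $\sum_jjq^j\ln(1/q)\le\rho'$ because $q\ln(1/q)\le1-q$. Therefore
\begin{equation}\label{eq:integral}
 \int_1^\infty(s(r)-\delta)_+\frac{\d r}r\le\sum_{j\ge0}q^j\ln\frac{R_{j+1}}{R_j}
 \le\rho'\Bigl[\ln\bigl(48(N+1)\bigr)+3\ln\frac{\rho'}\theta+3\Bigr].
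\end{equation}

\underline{Step 3.} We trim the target. If $s(1)\le\delta$, then $f'=u$ is within $\delta$ of $f$ and has zero entropy. Otherwise, note that $s$ is continuous and non-increasing on $[1,\infty]$, with $s(\infty)\le\delta$ (we use $\infty\cdot0=0$). Choose $R\in(1,\infty]$ with $s(R)=\delta$, and set
\[
 f'=f\wedge Ru+\frac{\delta}{s(1)}\,(u-f)_+ .
\]
This is a density, it vanishes where $u$ does, and $\TV(f',f)\le\delta$. We have $f'\le u$ on $\{f\le u\}$, and $f'=f\wedge Ru$ elsewhere. Hence $\pi((f'-ru)_+)=(s(r)-\delta)_+$ for all $r\ge1$. For every $y\ge0$,
\[
 y\ln y\le(y-1)_++\int_1^\infty(y-r)_+\frac{\d r}r .
\]
Taking $y=f'/u$ and integrating against $u\pi$ shows that $\Ent(f'\mid u)$ is at most $1$ plus the left side of \eqref{eq:integral}. This proves \eqref{eq:entropy}, because $1\le\rho'\le2\rho$ and $\ln48+3\ln2+4<10$.

Finally, if $H\ge\rho$, take $\theta=\rho/H$ and use $1/(1+\theta)\ge1-\theta$. This gives $\ln(N+1)\ge H/\rho-3\ln H-11$, hence \eqref{eq:intro2}. If $H<\rho$, then \eqref{eq:intro2} is trivial.
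\end{proof}

\subsection{A tree on which both theorems are sharp}\label{sec:tree}

Fix integers $b,k\ge2$ and a real $\rho>1$, and let $q=1-1/\rho$. Let $E$ be the set of vertices of depth $1,\dots,k$ in the rooted $b$-ary tree, with $\pi$ uniform. In the examples below we describe densities by the masses they give to points and sets. For a leaf $z$, let $z_j$ be its ancestor at depth $j$, with $z_k=z$. Define
\[
 \eta_z=\sum_{j=1}^kp_j\,\delta_{z_j},\qquad p_j=(1-q)q^{j-1}\quad(j<k),\qquad p_k=q^{k-1}.
\]
Let $\calA$ be the convex hull of the $\eta_z$. For every $\eta\in\calA$ and every non-leaf $v\in E$,
\begin{equation}\label{eq:desc}
 \eta(\text{strict descendants of }v)=\frac q{1-q}\,\eta(v)=(\rho-1)\,\eta(v).
\end{equation}
Sampling by descending a tree, with rejection, goes back to Jerrum, Valiant and Vazirani \cite{JVV}. The point of the next proposition is the exact constant $\rho$ under perturbations in total variation.

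\begin{Pro}\label{pro:tree}
For every integer $\Lambda>\rho$, the class $\calA$ admits a $(\rho/\Lambda,\rho)$-stable sampler with $k^2\Lambda^{k+1}b$ evaluations.
\end{Pro}

\begin{proof}
Let $F$ be any target, and set $F(\mathrm{root})=1$. Call a vertex $v$ \emph{blocked} if its children have total mass larger than $\Lambda F(v)$. The root and the leaves are never blocked. Let $G\subset E$ be the set of vertices with no blocked strict ancestor.

A \emph{trial} draws $J$ uniformly in $\{1,\dots,k\}$ and fails at once with probability $1-\Lambda^{J-k}$. Otherwise it attempts $J$ steps from the root. At a vertex $v$, it evaluates $F$ on the children, and fails if $v$ is blocked. If $v$ is not blocked, it moves to the child $v'$ with probability $F(v')/(\Lambda F(v))$, and fails with the remaining probability. After $J$ steps it returns the current vertex.

The product of these probabilities telescopes, so a trial returns $v$ with probability $\one_G(v)F(v)/(k\Lambda^k)$. A trial costs at most $kb$ evaluations. Run $k\Lambda^{k+1}$ independent trials, and output the first vertex returned, or a fixed vertex if all fail. All trials fail with probability $\beta\le\e^{-\Lambda F(G)}$, and $Q_F(v)\ge(1-\beta)F(v)$ on $G$. Thus
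\[
 \err(F)\le F(G^c)+\beta F(G)\le F(G^c)+1/\Lambda .
\]
Let $V$ be the set of blocked vertices. Their sets of children are disjoint, so $F(V)\le1/\Lambda$. Let $\eta\in\calA$ and $r=\TV(F,\eta)$. By \eqref{eq:desc},
\[
 F(G^c)\le\eta(G^c)+r\le(\rho-1)\,\eta(V)+r\le(\rho-1)(1/\Lambda+r)+r .
\]
Altogether, $\err(F)\le\rho/\Lambda+\rho r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main1}(ii)]
Take the depth $k=k(\eps,\delta)$. By minimality in \eqref{eq:k}, $(1-\eps/\delta)^{k-1}>\delta-\eps$. We can therefore choose $\rho\in(1,\delta/\eps)$ with $q^{k-1}>\delta-\eps$, and then $\Lambda$ with $\rho/\Lambda+\rho\eps\le\delta$. Proposition~\ref{pro:tree} gives $N_\delta(\calA^\eps)\le k^2\Lambda^{k+1}b$.

Define $\gamma>0$ by $\delta+2\gamma=\min(1,q^{k-1}+\eps)$. Any proposal gives mass at most $b^{-k}$ to some leaf $z$. Moving mass at most $\eps$ of $\eta_z$ onto $z$ produces $F\in\calA^\eps$ with $F(z)=\delta+2\gamma$. Static importance sampling returns $z$ with probability at most $nb^{-k}$. An error at most $\delta+\gamma$ thus requires $n\ge\gamma b^k$.
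\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main2}(ii)]
Let $\mu$ be any proposal. The average of $\sum_jb^j\mu(z_j)$ over the leaves $z$ equals $1$, so this sum is at most $1$ for some $z$. Let $\ph(z_j)=j\ln b$ for $j=1,\dots,k$, and $\ph=0$ elsewhere. Then $\mu(\e^\ph)\le2$ and $\eta_z(\ph)=\rho(1-q^k)\ln b$. If $\TV(\eta',\eta_z)\le\delta$, the variational formula for relative entropy gives
\[
 \Ent(\eta'\mid\mu)\ge\eta'(\ph)-\ln\mu(\e^\ph)\ge\bigl(\rho(1-q^k)-k\delta\bigr)\ln b-\ln2 .
\]
The right side is therefore a lower bound for $H_\delta(\calA)$. Choose $k$ with $\rho q^k\le\xi/3$, and then $\Lambda$ such that $\delta=\rho/\Lambda\le\xi/(3k)$. The sampler of Proposition~\ref{pro:tree} has $\ln N=\ln b+O(1)$ as $b\to\infty$, and the claim follows.
\end{proof}

\subsection{Two counter-examples}

If either robustness or convexity is dropped, the gain from adaptivity can be exponential.

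\begin{Exa}[Exact prior information]\label{ex:exact}
Take the tree above with $b=2$ and $\rho=k$. A target in $\calA$ can be sampled exactly with $2k$ evaluations: draw the depth from $(p_j)$, then descend, choosing each child with probability proportional to its mass. On the other hand, $p_k=(1-1/k)^{k-1}\ge1/\e$. Considering a leaf of proposal mass at most $2^{-k}$ gives $N^{\IS}_\delta(\calA)\ge(1/\e-\delta)2^k$.
\end{Exa}

\begin{Exa}[A non-convex class]
Let $E$ be the disjoint union of $\mathbb F_2^d\times\mathbb F_2$ and $\mathbb F_2^d$. For $z\in\mathbb F_2^d$, let $\eta_z$ put mass $1/2$ on $z$ and mass $2^{-d-1}$ on each pair $(v,v\cdot z)$. Half of the target thus carries the Hadamard code of the location of the other half. For $\calA=\{\eta_z\}_z$, the same argument as above gives $N^{\IS}_{1/4}(\calA)\ge2^{d-2}$.

Now let $\TV(F,\eta_z)\le1/32$, and guess $v\cdot z$ by comparing $F(v,0)$ with $F(v,1)$. Each wrong guess contributes at least $2^{-d-1}$ to $\sum_x|F(x)-\eta_z(x)|\le1/16$. So the guesses agree with $v\cdot z$ for at least $7/8$ of the vectors $v$, and with $v\cdot z'$ for at most $5/8$ of them when $z'\ne z$. By Hoeffding's inequality and a union bound, $O(d)$ random vectors identify $z$ with probability at least $31/32$. Sampling from the identified $\eta_z$ shows that $N_{1/16}(\calA^{1/32})=O(d)$.
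\end{Exa}

\section{Entropy minimizing proposals and applications}\label{sec:appli}

\subsection{Entropy minimizers are optimal among all algorithms}

We return to the setting of \cite{CHR}. Let $T:E\to E'$ be a measurable map into a standard Borel space, and let $\calC_T$ be a convex set of distributions on $E'$. Let $\calC$ be the set of distributions whose push-forward by $T$ lies in $\calC_T$. Assume that $\mu_\ast=u_\ast\pi$ minimizes $\Ent(\,\cdot\mid\pi)$ on $\calC$, with finite minimum $h_\ast$. For $h>h_\ast$, let
\[
 \calA_h=\{f:\ f\pi\in\calC,\ \Ent(f\pi\mid\pi)\le h\},\qquad\Delta=h-h_\ast ,
\]
and define
\[
 s_\Delta(M)=\sup\bigl\{a-Mp:\ a\in[0,1],\ p\in(0,1),\ \kl(a\mid p)\le\Delta\bigr\}\ge0 .
\]

\begin{The}\label{th:gibbs}
Assume that the conditional distributions $\pi(\,\cdot\mid T=t)$ are atomless for almost every $t$.
\begin{enumerate}
\item[(i)] For every $M\ge1$, the envelope $Mu_\ast$ is optimal for $\calA_h$, and $S(M)=s_\Delta(M)$.
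\item[(ii)] Every sampler with $N$ evaluations has worst-case error at least $s_\Delta(N+1)$ on $\calA_h$. Static importance sampling from $\mu_\ast$ with $\lceil(N+1)/\gamma\rceil$ samples has worst-case error at most $s_\Delta(N+1)+\gamma$, for every $\gamma>0$.
\item[(iii)] For fixed $\delta\in(0,1)$ and $\Delta\to\infty$,
\[
 \ln N_\delta(\calA_h)=\frac\Delta\delta+O(\ln\Delta),
\]
with a constant depending only on $\delta$. Static importance sampling from $\mu_\ast$ attains this estimate.
\end{enumerate}
\end{The}

For independent draws from a given proposal, a cost exponential in the ratio of the entropy to the accuracy was found in \cite{BP}. The construction inside the fibres of $T$ below is a variant of the one in \cite{CHR}.

\begin{proof}
\underline{Step 1.} Let $\eta=f\pi$ with $f\in\calA_h$. The Pythagorean inequality \cite{Csi} states that $\Ent(\eta\mid\pi)\ge\Ent(\eta\mid\mu_\ast)+h_\ast$. By data processing, $\kl(\eta(B)\mid\mu_\ast(B))\le\Delta$ for every $B$. Sets with $\mu_\ast(B)\in\{0,1\}$ have $\eta(B)-M\mu_\ast(B)\le0$. Hence
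\[
 \pi((f-Mu_\ast)_+)=\sup_B\bigl[\eta(B)-M\mu_\ast(B)\bigr]\le s_\Delta(M).
\]
With Lemma~\ref{lem:is}(i), this proves the upper bounds in (i) and (ii).\medskip

\underline{Step 2.} Replacing $u_\ast$ by its conditional expectation given $T$ preserves the push-forward and does not increase the entropy. The minimizer is unique by strict convexity, so we may take $u_\ast$ to be a function of $T$.

Embed $E$ in $[0,1]$. Let $V(x)$ be the distribution function of $\pi(\,\cdot\mid T=T(x))$, evaluated at $x$. Since the conditional laws are atomless, $V$ is uniform and independent of $T$ under $\pi$. Fix $(a,p)$ with $\kl(a\mid p)\le\Delta$. For $\tau\in[0,1)$ set
\[
 B_\tau=\{(V-\tau)\bmod1<p\},\qquad
 f_\tau=u_\ast\Bigl(\frac ap\,\one_{B_\tau}+\frac{1-a}{1-p}\,\one_{B_\tau^c}\Bigr).
\]
By independence, $f_\tau\pi$ has the same push-forward as $\mu_\ast$, gives mass $a$ to $B_\tau$, and has entropy $h_\ast+\kl(a\mid p)$ relative to $\pi$. So $f_\tau\in\calA_h$.

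By Fubini's theorem, every finite measure $\nu$ satisfies $\nu(B_\tau)\le p\,\nu(E)$ for some $\tau$. Taking $\nu=m\pi$ for an envelope $m$ gives $S(M)\ge a-Mp$. Taking $\nu=\nu_g$ with $g=\frac{1-a}{1-p}u_\ast$ gives $\err(f_\tau)\ge a-(N+1)p$, by \eqref{eq:coupling}. This completes (i) and (ii).\medskip

\underline{Step 3.} Let $\Delta$ be large. Take $\ln M=(\Delta+\ln2)/(\delta-1/\Delta)$ and $n=\lceil\Delta M\rceil$. By Lemma~\ref{lem:is}(i) and (iii), the proposal $\mu_\ast$ has error at most $\delta$, and $\ln n=\Delta/\delta+\ln\Delta+O(1)$.

Conversely, take $a=\delta+1/\Delta$ and $p=\exp(-(\Delta-\ln2)/a)\le1/2$. Then $\kl(a\mid p)\le a\ln(1/p)+\ln2=\Delta$. By (ii), an error at most $\delta$ requires $N+1\ge1/(\Delta p)$. That is, $\ln(N+1)\ge\Delta/\delta-\ln\Delta-O(1)$.
\end{proof}

\begin{Rem}[The cross-entropy method]
Suppose that $\calC$ constrains the mean of a vector-valued statistic and that $\mu_\ast$ is the associated Gibbs distribution. In \cite{CHR}, one cross-entropy update is interpreted as a worst-case optimal choice among proposals. Theorem~\ref{th:gibbs} adds that, on this class, further iterations cannot improve on $\mu_\ast$ in the worst case beyond the factor $1/\gamma$ in (ii). The same holds for tempering and Markov moves. Any larger gain must come from structure which moments and entropy do not record.
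\end{Rem}

\subsection{Mixtures of product distributions}

In high dimension, the factor $1/\rho$ in \eqref{eq:intro2} can disappear. Let $\Theta$ be a finite set of positive distributions on a finite alphabet. Let $H=\min_\mu\max_{\eta\in\Theta}\Ent(\eta\mid\mu)$, with minimizer $\mu_\circ$. Let $\calA_d$ be the convex hull of the products $\eta_1\otimes\dots\otimes\eta_d$ with $\eta_i\in\Theta$. It contains every hidden Markov model with emission laws in $\Theta$.

\begin{Cor}
Let $\delta\in(0,1)$ and $1\le\rho_d=\e^{o(d)}$. The least cost $N$ of a $(\delta,\rho_d)$-stable sampler on $\calA_d$ satisfies $\ln(N+1)=dH+o(d)$. Static importance sampling from $\mu_\circ^{\otimes d}$ attains this estimate.
\end{Cor}

\begin{proof}
Let $u$ be the density of $\mu_\circ^{\otimes d}$ and fix $\xi>0$. Under a product target $f$, the variable $\ln(f/u)$ has mean at most $dH$. By Hoeffding's inequality, it deviates from its mean by $\xi d$ or more with probability at most $2\e^{-cd}$, where $c=c(\xi,\Theta)>0$. Thus $\pi((f-\e^{d(H+\xi)}u)_+)\le2\e^{-cd}$ for product targets, and on all of $\calA_d$ by convexity. Lemma~\ref{lem:is}(i) gives the upper bound.

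By the characterization of channel capacity \cite[Theorem 4.5.1]{Gal}, some prior $P$ on $\Theta$ has mean $\mu_\circ$ and satisfies $\Ent(\eta\mid\mu_\circ)=H$ on its support. Draw a product target $f$ from $P^{\otimes d}$, and let $R=\e^{d(H-\xi)}$. Markov's inequality gives $\P(f(x)>Ru(x))\le1/R$ at every $x$. Hence every function $m$ satisfies
\[
 \E\,\pi(f\wedge m)\le\E\,\pi(f\one_{f\le Ru})+\E\,\pi(m\one_{f>Ru})\le2\e^{-cd}+\pi(m)/R .
\]
So $1-S(M')\le2\e^{-cd}+M'/R$ for all $M'$. On the other hand, \eqref{eq:contract} with $M=1$ and $\gamma=(1-\delta)/(4\rho_d)$ gives $1-S(3(N+1)/\gamma^3)\ge2\gamma$. For large $d$ it follows that $3(N+1)\ge\gamma^4R$. Since $\gamma=\e^{-o(d)}$ and $\xi$ is arbitrary, this is the lower bound.
\end{proof}

\section{The cost of a single average}\label{sec:average}

One often wants a single number, such as a normalizing constant. Prior information can make this much easier than sampling, so Theorem~\ref{th:main1} does not apply. A reduction to static methods holds nevertheless.

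Let $\calF$ be a non-empty convex set of functions with $\pi(f)\le1$. Fix a Borel map $\ph:E\to[0,1]$, and let $I(f)=\pi(\ph f)$. An \emph{estimator with $N$ evaluations} is defined like a sampler, except that its output $A(F)$ is a real number. A \emph{hit-or-miss estimator} of size $n$ has the form
\begin{equation}\label{eq:hit}
 \hat A(f)=c+\frac1n\sum_{i=1}^nW(X_i,Y_i)\,\one_{\{Y_i<f(X_i)\}} ,
\end{equation}
where the pairs $(X_i,Y_i)$ are i.i.d.\ in $E\times(0,\infty)$. Their law, the constant $c$ and the signed weight $W$ do not depend on $f$.

\begin{The}\label{th:average}
Let $0<\eps\le1$. Suppose that an estimator with $N$ evaluations satisfies $\E|A(F)-I(f)|\le\delta$ for all $f\in\calF$ and all functions $F$ with $\pi(|F-f|)\le\eps$. Let $k=\lceil4/\eps\rceil$ and $0<\gamma\le\eps/8$. Then some hit-or-miss estimator of size
\[
 n=\Bigl\lceil\frac{16}{\eps^2\gamma^2}\Bigl(\frac{3(N+1)}{\gamma^3}\Bigr)^{k-1}\Bigr\rceil
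\]
satisfies $\E|\hat A(f)-I(f)|\le\delta+4\gamma$ for all $f\in\calF$.
\end{The}

We do not claim that this exponent is optimal. The duality in the last step is the one behind the optimality of affine methods on convex classes \cite{Bak,Don}.

\begin{proof}
We may clip $A$ to $[0,1]$. Let $\nu_g$ now be the occupation measure of the $N$ evaluation points. If $F=g$ outside $B$, the coupling used for \eqref{eq:coupling} gives $|\E A(F)-\E A(g)|\le\nu_g(B)$. Put $M_j=(3(N+1)/\gamma^3)^j$, and fix two priors $P,P'$ on $\calF$.\medskip

\underline{Step 1.} We find a layer with little mass. Let $m_0=1$. Given $m_j$ of mass at most $M_j$, let $g_j=\E_P(f\wedge m_j)$. Let $m_{j+1}$ be the function $m'$ of Lemma~\ref{lem:split} for $m=m_j$, $\nu=\nu_{g_j}$ and $K=2M_j/\gamma^3$. Its mass is at most $M_{j+1}$.

The numbers $w_j(f)=\pi(f\wedge m_{j+1}-f\wedge m_j)$ are non-negative and sum to at most $1$. So there is $j\in\{0,\dots,k-1\}$ with $\E_Pw_j+\E_{P'}w_j\le2/k\le\eps/2$. Fix this $j$, and write $g'_j=\E_{P'}(f\wedge m_j)$ and $D=\pi(|g_j-g_j'|)$.\medskip

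\underline{Step 2.} We claim that
\begin{equation}\label{eq:pair}
 \E_PI-\E_{P'}I\le2\delta+6\gamma+4D/\eps .
\end{equation}
This is trivial if $D>\eps/4$, so assume $D\le\eps/4$. Draw $L=\lceil M_j/\gamma^2\rceil$ functions from $P'$, and form \eqref{eq:parts} with $m=m_j$ and $m'=m_{j+1}$. The three terms below have expectations at most $\gamma$, $\gamma/2$ and $\gamma/2$. So for some realization
\[
 \pi(|\ell-g_j'|)+\Bigl|\frac1L\sum_iw_j(f_i)-\E_{P'}w_j\Bigr|+\bigl|I(\bar f)-\E_{P'}I\bigr|\le2\gamma .
\]
Let $F=g_j+\zeta$. The function $\bar f-\ell-\zeta$ is non-negative, with mass $\frac1L\sum_iw_j(f_i)$. Hence $\pi(|F-\bar f|)\le D+\eps/2+2\gamma\le\eps$. Since $\bar f\in\calF$, we get $|\E A(F)-I(\bar f)|\le\delta$.

Also $F=g_j$ outside $\{\zeta>0\}$, a set of $\nu_{g_j}$-measure at most $L/K\le\gamma$. Therefore $|\E A(g_j)-\E_{P'}I|\le\delta+3\gamma$. Drawing from $P$ instead gives $|\E A(g_j)-\E_PI|\le\delta+3\gamma$ in the same way, and \eqref{eq:pair} follows.\medskip

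\underline{Step 3.} Let $\calK$ be the convex, weak-$*$ compact set of $\psi$ with $|\psi|\le4/\eps$ and $\iint|\psi|\le4M_{k-1}/\eps$. With the notation \eqref{eq:bracket}, define
\[
 G(\psi;P,P')=\E_P\bigl[I(f)-\langle\psi,f\rangle\bigr]-\E_{P'}\bigl[I(f)-\langle\psi,f\rangle\bigr].
\]
For $\psi(x,y)=\frac4\eps\,\mathrm{sign}(g_j(x)-g_j'(x))\,\one_{\{y<m_j(x)\}}$, which belongs to $\calK$, inequality \eqref{eq:pair} reads $G\le2\delta+6\gamma$. By the minimax theorem, a single $\psi\in\calK$ satisfies this bound for all pairs $(P,P')$. Taking Dirac priors, we find a constant $c$ such that
\[
 |I(f)-c-\langle\psi,f\rangle|\le\delta+3\gamma\qquad\text{for all }f\in\calF .
\]
If $\psi=0$, take $W=0$. Otherwise draw $(X_i,Y_i)$ with density proportional to $|\psi|$, and take $W=\mathrm{sign}(\psi)\iint|\psi|$. Then \eqref{eq:hit} has mean $c+\langle\psi,f\rangle$. Its variance is at most
\[
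 \frac1n\,\langle|\psi|,f\rangle\iint|\psi|\le\frac{16M_{k-1}}{\eps^2n}\le\gamma^2 .\qedhere
\]
\end{proof}

\appendix

\section{Weaker notions of robustness}

A total variation neighbourhood allows mass to be added where the class has none. A polynomial reduction holds without this: it is enough that the sampler tolerates the \emph{removal} of a little mass from an unnormalized density.

\begin{Pro}
Let $\calA$ be convex and $0<\eps<1$. Suppose that a sampler with $N$ evaluations satisfies $\TV(Q_F,F\pi/\pi(F))\le\delta$ for every function $F$ such that $\pi(F)\ge1-\eps$ and $F\le f$ for some $f\in\calA$. Let $0<\gamma\le\eps/10$, $\tau=\ln((N+1)/\gamma)$ and $\Gamma=4(N+1)\tau/\gamma^3$. Then
\[
 S\bigl(\Gamma^{\lceil2/\eps\rceil}\bigr)\le\delta+5\gamma .
\]
\end{Pro}

The targets in the hypothesis satisfy $F/\pi(F)\le f/(1-\eps)$. The proposition therefore covers samplers which accept unnormalized densities and are accurate on a neighbourhood of $\calA$ defined by $\Ent(\,\cdot\mid f)$, or by a R\'enyi divergence of any order.

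\begin{proof}
Since $0\le S\le1$, there is $M=\Gamma^j$ with $0\le j<\lceil2/\eps\rceil$ and $S(M)-S(\Gamma M)\le\eps/2$. It suffices to bound $S(\Gamma M)$. Let $m$ be an optimal envelope of mass $M$. Let $P$ be the prior of Lemma~\ref{lem:minimax} for the mass $\Gamma M$ and $\sigma=S(\Gamma M)-\gamma$. Put
\[
 L=\lceil2\tau M/\gamma^2\rceil,\qquad\ell_0=\E_P(f\wedge m),\qquad g=\bigl(\ell_0-\sqrt{2\tau m\ell_0/L}\bigr)_+ .
\]
By the Cauchy--Schwarz inequality, $\pi(g)\ge1-S(M)-\gamma$. Apply Lemma~\ref{lem:split} with $\nu=\nu_g$ and $K=L/\gamma$. Since $L\le3\tau M/\gamma^2$, we have $\pi(m')\le\Gamma M$, so $\E\pi(\zeta)\ge\sigma$.

For non-negative i.i.d.\ variables $Y_i$, the inequality $\e^{-y}\le1-y+y^2/2$ and Chernoff's method give $\P(\frac1L\sum_iY_i<\E Y_1-t)\le\exp(-Lt^2/(2\E Y_1^2))$. Since $\E_P(f\wedge m)^2\le m\ell_0$, each point belongs to $B'=\{\ell<g\}$ with probability at most $\e^{-\tau}=\gamma/(N+1)$. Together with \eqref{eq:fluct}, this yields a realization with
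\[
 \nu_g(B')+\pi(g\one_{B'})+\bigl(\sigma-\pi(\zeta)\bigr)_+\le3\gamma .
\]
Let $F=g\wedge\ell+\zeta$. Then $F\le\bar f\in\calA$, and
\[
 \pi(F)\ge\pi(g)+\sigma-3\gamma\ge1-\eps/2-5\gamma\ge1-\eps .
\]
Moreover $F=g$ outside $B'\cup\{\zeta>0\}$, and $F\pi/\pi(F)$ gives this set mass at least $\pi(\zeta)$. By \eqref{eq:coupling},
\[
 \delta\ge\pi(\zeta)-\nu_g(B')-\gamma\ge\sigma-4\gamma=S(\Gamma M)-5\gamma .\qedhere
\]
\end{proof}

\section{Samplers that use derivatives}

Let $E=\R^d$, and let $\pi$ have a smooth positive Lebesgue density. Consider samplers which accept only smooth positive inputs, and which receive the derivatives of all orders at each evaluation point. This includes Langevin and Hamiltonian methods.

\begin{Lem}
Proposition~\ref{pro:hide} holds for such samplers, with $F$ smooth and positive.
\end{Lem}

\begin{proof}
In the proof of Proposition~\ref{pro:hide}, the two inequalities \eqref{eq:hide} hold with margins $\gamma/4-\lambda(S(M')-\sigma)$ and $\gamma-L/K$. These are positive and do not depend on $g$. Let $\xi>0$ be less than a third of each.

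After Step 1, choose a smooth positive $\tilde g$ with $\pi(\tilde g)<1$ and $\pi(|\tilde g-g|)\le\xi$. Carry out Step 2 with $\nu=\nu_{\tilde g}$. By outer regularity there is an open set $O\supset B$ with $\nu(O)\le L/K+\xi$. Choose a smooth density $\tilde p$ with compact support in $O$ and $\pi(|\tilde p-p|)\le\xi$, and put $F=\tilde g+(1-\pi(\tilde g))\,\tilde p$.

Then $F$ is a smooth positive density with $\pi(|F-g-ap|)\le3\xi$, which gives the first inequality. It agrees with $\tilde g$ near every point outside $O$, so the argument for \eqref{eq:coupling} applies. This gives $\err(F)\ge a-L/K-2\xi$, which is the second inequality.
\end{proof}

Consequently, Theorems~\ref{th:main1}(i) and~\ref{th:main2}(i) hold for these samplers, even when their accuracy is assumed only for smooth positive targets. The argument does not control the size of the derivatives of $F$. It does not cover guarantees restricted to perturbations with a prescribed Lipschitz constant.

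\end{document}
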